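\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\hE}{\widehat E}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}

\title{\bf Semi-supervised Evaluation of Optimal Treatment Regimes in Monotone Index Models with Fewer Labels than Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before paying for many outcome labels, an investigator would like to know how much individualized treatment could achieve. We show that this can be measured from samples that are too small, in the worst case, to learn any useful regime. We consider $n$ labeled and $N$ outcome-unlabeled records with $p$ covariates, bounded outcomes and overlap. The treatment contrast is an unknown monotone function of a linear index, with a Lipschitz link or a bounded index density. Linear combinations of the covariates are sub-exponential; sparsity, Gaussianity and independence are not assumed. When $N$ exceeds a constant multiple of $p$, the gain from optimal treatment, the maximal concordance and the distribution of the contrast have uniformly consistent estimators if and only if $n\ge p^{1-o(1)}$. The propensity score may be unknown, provided that either it or the baseline mean also has monotone index form. If the link and the propensity score are known, order $\sqrt p$ labels and polynomially many unlabeled records give any fixed accuracy. For a randomized trial with standard Gaussian covariates and $n\le p$, the minimax error for the gain is of order $\{\log(ep/n)/\log p\}^{1/2}$. By contrast, in the worst case no useful regime can be learned when $n=o(p)$, and consistent evaluation is impossible when $n+N<p$.
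\end{abstract}

\noindent{\it Keywords:} Concordance; Double robustness; High-dimensional functional estimation; Minimax rate; U-statistics

\section{Introduction}\label{s1}

An individualized treatment regime chooses a treatment from a patient's characteristics. Regimes are commonly estimated by maximizing an estimated value (Zhang et al., 2012) or an estimated concordance between treatment benefit and a linear index (Fan et al., 2017). The second approach is particularly suited to the monotone index model, in which the benefit is an unknown increasing function of the index.

In medical records, covariates and treatments are plentiful, whereas outcomes may require chart review. Peng, Zhou and Lu (2026) developed concordance learning for this semi-supervised (SS) setting, together with a version that is valid if either the propensity model or the baseline model is correct. Their dimension $p$ is fixed, so the unlabeled records affect the asymptotic variance and leave the rate unchanged. Their motivating situation, with many covariates and few labels, raises a different question. Can unlabeled records make something estimable that is otherwise out of reach?

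We answer this question for the quantities that decide whether more labeling is worthwhile: the gain from optimal treatment and the maximal concordance. The usual estimators of an optimal value first learn a regime and then evaluate it (Luedtke and van der Laan, 2016). Without sparsity, that route needs at least order $p$ labels.

Some functionals can be estimated without learning the underlying parameter. For the explained variance in linear regression, see Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018). The last paper also treats logistic regression with Gaussian covariates. Kong, Brunskill and Valiant (2020) estimated an optimal policy value from a sublinear sample for linear rewards and Gaussian covariates. Lee et al.\ (2023) allowed non-Gaussian covariates and kept the linear rewards. These three papers are the closest to ours.

When $p$ is proportional to $n$, Sawaya, Uematsu and Imaizumi (2024) estimated an unknown link by deconvolution under a Gaussian design. In the same regime, Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) estimated population means and related functionals although the nuisance functions cannot be estimated consistently. They use linear or generalized linear models with Gaussian covariates, or with designs that obey a Gaussian universality principle. Several of these papers obtain faster rates than ours in their narrower models.

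Linearity or Gaussianity makes the least-squares coefficient proportional to the index vector, so that a few moments carry the relevant information. With a nonlinear link and a general design this proportionality fails. We overcome this obstacle and obtain the following results, under the boundedness, overlap, tail and regularity conditions of Section~\ref{s5}.
\begin{enumerate}
\item For an unknown monotone link, every fixed accuracy is attainable with $p^{1-\delta}$ labels and $O(p)$ unlabeled records, where $\delta>0$ depends on the accuracy. No single $\delta>0$ works for all accuracies.
\item The same holds in observational studies if either the propensity score or the baseline mean is a monotone index function. As a by-product, we obtain a doubly robust consistent estimator of the average treatment effect with unknown links and non-Gaussian covariates.
\item For a known link and a known propensity score, order $\sqrt p$ labels and polynomially many unlabeled records give any fixed accuracy. This number of labels is optimal in order.
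\item For a randomized trial with standard Gaussian covariates and $n\le p$, we find the minimax rate for the gain and show that the maximal concordance is much easier to estimate.
\end{enumerate}

The method combines several existing ideas. We approximate a nonsmooth functional by polynomials (Lepski, Nemirovski and Spokoiny, 1999; Lee et al., 2023) and estimate these by higher-order U-statistics (Robins et al., 2008; Kong and Valiant, 2018). The polynomials come from unfolding the gradient iteration of Kakade et al.\ (2011) into trees, as is done for message passing by Bayati, Lelarge and Montanari (2015). The new step is to show that a fixed finite family of tree moments determines the distribution of the contrast to a given accuracy, uniformly over dimensions, designs and links.

Section~\ref{s2} sets out the data, the targets and the tree statistics. Sections~\ref{s3} and~\ref{s4} construct the estimators for known and unknown propensity scores. Section~\ref{s5} states the results, and Section~\ref{s6} discusses their limits. The supplementary material contains all proofs.

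\section{Methodology}\label{s2}

\subsection{Data representation}

Let $Z=(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$ and outcome $Y$. One coordinate of $X$ may be constant. The labeled sample $\mathcal L$ contains $n$ independent copies of $Z$. The independent unlabeled sample $\mathcal U$ contains $N$ independent copies of $(X,A)$. For $a=0,1$, write
\[
I_a=I(A=a),\qquad \pi_a(X)=E(I_a\mid X),\qquad \mu_a(X)=E(Y\mid X,A=a).
\]
The propensity score is $\pi=\pi_1$ and the contrast is $D=\mu_1-\mu_0$. Under consistency and no unmeasured confounding, $D$ is the conditional treatment effect. We assume $|Y|\le1$ and $\pi_a\ge\kappa>0$. A prime denotes transposition, $\|\cdot\|$ the Euclidean norm and $\|\cdot\|_r$ the $L^r$ norm of a random variable.

\subsection{Optimal gain and maximal concordance}

If treatment costs $\lambda$, the gain of the optimal regime over treating nobody is
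\[
W(\lambda)=\max_d E[\{D(X)-\lambda\}d(X)]=E\{D(X)-\lambda\}_+ .
\]
The concordance of Fan et al.\ (2017) is $\cC(\beta)=E[\{D(X_1)-D(X_2)\}I(\beta'X_1>\beta'X_2)]$. If $D$ is a nondecreasing function of a linear index, the optimal regime is linear and
\[
\cC^*=\max_\beta\cC(\beta)=\tfrac12E|D(X_1)-D(X_2)|.
\]

Let $F_D$ be the law of $D(X)$. Given an estimated curve $\widehat W$, let $\widehat F$ minimize $\sup_{|\lambda|\le2}|\int(t-\lambda)_+dF(t)-\widehat W(\lambda)|$ over laws $F$ on $[-2,2]$. Set $\widehat\cC=\frac12\iint|s-t|\,d\widehat F(s)d\widehat F(t)$. We control the three errors together:
\[
\Err=\sup_{|\lambda|\le2}|\widehat W(\lambda)-W(\lambda)|+|\widehat\cC-\cC^*|+\int|\widehat F(t)-F_D(t)|\,dt .
\]

\subsection{Tree features and their moments}

Let $\widehat\Sigma=N^{-1}\sum_{i\in\mathcal U}X_iX_i'$ and $\tilde x=\widehat\Sigma^{-1/2}x$. If $\widehat\Sigma$ is singular, all estimates are set to zero. Fix a finite set of bounded functions $\omega(Z)$, called \emph{marks}, that contains the constant $1$. Each mark defines an operator
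\[
(\cP_\omega f)(x)=\tilde x'E\{\omega(Z)f(X)\tilde X\}.
\]
Here and below, expectations over a new record hold data-dependent quantities fixed.

A \emph{tree feature} is a function obtained from the constant $1$ by taking products and applying these operators. Equivalently, take a rooted tree $T$ with root $o$ and a mark $\omega_v$ on every other vertex, and put
\[
f_T(x)=E\Big\{\prod_{v\ne o}\omega_v(Z_v)\prod_{\text{edges }uv}\tilde X_u'\tilde X_v\ \Big|\ X_o=x\Big\},
\]
where the $Z_v$ are independent. Joining two trees at their roots multiplies their features. Applying $\cP_\omega$ marks the root with $\omega$ and attaches a new root to it.

The features are unknown, and in general they cannot be learned when $n=o(p)$. Their moments are easier to estimate. For a root mark $\omega_o$, the moment $E(\omega_of_T)$ is the mean of
\begin{equation}\label{kernel}
G_T=\prod_{v}\omega_v(Z_v)\prod_{\text{edges }uv}\tilde X_u'\tilde X_v .
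\end{equation}
Give each of the $|T|$ vertices its own block of $\lfloor n/|T|\rfloor$ labeled records. Let $\hE(\omega_of_T)$ be the average of \eqref{kernel} over all choices of one record from each block. Summing from the leaves to the root computes it in $O(np)$ operations.

For an integer $k$, let $\Theta_k$ contain the vectors $\theta$, indexed by marked trees with at most $k$ vertices, that satisfy $\sum_T|\theta_T|\le k$. Write $f_\theta=\sum_T\theta_Tf_T$. Expanding products defines $\hE(\omega f_{\theta_1}\cdots f_{\theta_j})$, and we extend $\hE$ to linear combinations of such expressions. Every objective below is therefore an observable polynomial in $\theta$, whose size does not depend on $n$, $N$ or $p$. No $f_\theta$ is ever evaluated at a patient.

\section{Semi-supervised evaluation with known propensity score}\label{s3}

Take the marks $1$ and $V=Y(A-\pi)/\{\pi(1-\pi)\}$, so that $E(V\mid X)=D$. With $\Gamma=V$ and an even integer $q\ge4$, define
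\begin{equation}\label{est}
\widehat W(\lambda)=\frac12\max_{\theta\in\Theta_k}\hE\Big\{(\Gamma-\lambda)(1+f_\theta)-\frac{f_\theta^{\,q}}q\Big\}.
\end{equation}
The function $(1+f_\theta)/2$ plays the role of a treatment probability, and the last term penalizes values outside $[0,1]$. Thus \eqref{est} searches over regimes whose values can be estimated, although the regimes themselves cannot be computed.

If $D=Q(\beta'X)$ with $Q$ known, no search is needed. Section~\ref{proofs} constructs vectors $\theta(\lambda)$, free of the unknown distribution, for which $f_{\theta(\lambda)}$ approximates $(D-\lambda)_+$. In their trees the mark $V$ occurs only at leaves. We then use
\begin{equation}\label{estknown}
\widehat W(\lambda)=\hE f_{\theta(\lambda)},
\end{equation}
with a different assignment of records. Half of $\mathcal U$ is used for $\widehat\Sigma$. The other half supplies the blocks of all vertices marked $1$, including the root. Labeled records are used only at the leaves marked $V$.

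\section{Semi-supervised evaluation with unknown propensity score}\label{s4}

Now take the marks $1,I_0,I_1,I_0Y,I_1Y$. Among the $f_\theta$ with $\theta\in\Theta_k$ and $\hE f_\theta^4\le(3/\kappa)^4$, choose
\[
\widehat m_a\in\arg\min\hE(I_af_\theta^2-2I_aYf_\theta),\qquad
\widehat r_a\in\arg\min\hE(I_af_\theta^2-2f_\theta).
\]
The first criterion targets $\mu_a$. The second is the Riesz criterion of Chernozhukov, Newey and Singh (2022), and it targets $1/\pi_a$. Form the augmented inverse probability weighted expression
\begin{equation}\label{dr}
\Gamma=\Gamma_1-\Gamma_0,\qquad \Gamma_a=\widehat m_a+I_a\widehat r_a(Y-\widehat m_a),
\end{equation}
and use it in \eqref{est}. We estimate the average treatment effect by $\hE\Gamma$. Both calculations need only the coefficient vectors of $\widehat m_a$ and $\widehat r_a$, so they do not require an estimate of any patient's propensity or mean outcome.

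\section{Properties of the proposed estimators}\label{s5}

Fix $\kappa\in(0,1/2]$, $K\ge1$ and $L\ge4$. Call $h$ a \emph{monotone index function} if $h(X)=Q(S)$, where $S=\beta'X$, $ES^2\le1$, the link $Q:\mathbb R\to[-2,2]$ is nondecreasing, and
\begin{equation}\label{mod}
E\{Q(S+t)-Q(S-t)\}\le Lt\qquad\text{for all }t>0 .
\end{equation}
Different functions may have different indices and links. We use the following conditions.

\medskip
\noindent Condition 1. $|Y|\le1$ and $\kappa\le\pi(X)\le1-\kappa$.

\noindent Condition 2. The matrix $\Sigma=E(XX')$ is nonsingular, and $\|u'X\|_r\le Kr\|u'X\|_2$ for all $u\in\mathbb R^p$ and $r\ge2$.

\noindent Condition 3. The contrast $D$ is a monotone index function.

\noindent Condition 4. At least one of $\pi$ and $\mu_0$ is a monotone index function.
\medskip

Condition 2 does not restrict the condition number of $\Sigma$. It holds for nondegenerate log-concave vectors, for independent binary covariates with prevalences bounded away from zero and one, and for invertible linear images of these. Inequality \eqref{mod} holds if $Q$ is $L/2$-Lipschitz. It also holds for every monotone link, continuous or not, if $S$ has a density bounded by $L/8$. For centered log-concave covariates it is therefore automatic with $L=8$. Condition 4 is the counterpart of the double robustness assumption of Peng, Zhou and Lu (2026). We need not know which alternative holds.

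\begin{theorem}\label{main}
There is a constant $C_K$, depending only on $K$, with the following property. For every $\varepsilon>0$ there are $\delta>0$ and integers $p_0,q,k$, depending only on $(\varepsilon,\kappa,K,L)$, such that if Conditions 1--2 hold and
\[
p\ge p_0,\qquad n\ge p^{1-\delta},\qquad N\ge C_Kp,
\]
then each of the following holds with probability at least $1-\varepsilon$.

(a) If $\pi$ is known and Condition 3 holds, estimator \eqref{est} with $\Gamma=V$ has $\Err\le\varepsilon$. Without Condition 3 it still satisfies $\widehat W\le W+\varepsilon$ on $[-2,2]$.

(b) Under Conditions 3--4, the estimator of Section~\ref{s4} has $\Err\le\varepsilon$.

(c) If $\pi$ is a monotone index function, or if both $\mu_0$ and $\mu_1$ are, then \eqref{dr} satisfies $|\hE\Gamma-ED(X)|\le\varepsilon$.

For centered Gaussian covariates, $C_K$ may be replaced by any constant greater than one. The other constants then depend on that choice.
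\end{theorem}

Knowledge of the link reduces the required number of labels from nearly $p$ to $\sqrt p$, if unlabeled records are abundant.

\begin{theorem}\label{known}
(a) Suppose that Conditions 1--3 hold and that $\pi$ and the link of $D$ are known. For every $\varepsilon>0$ there is $B=B(\varepsilon,\kappa,K,L)$ such that, if $n\ge B\sqrt p$ and $N\ge Bp^B$, estimator \eqref{estknown} has $\Err\le\varepsilon$ with probability at least $1-\varepsilon$.

(b) Let $X$ be standard Gaussian, $\pi=1/2$ and $D=\tanh(\beta'X)$ with $\|\beta\|\le1$. For every $N$, the minimax mean absolute errors for $W(0)$ and $\cC^*$ are at least $c\min\{1,(\sqrt p/n)^{1/2}\}$, where $c>0$ is absolute.
\end{theorem}

Next let $\mathcal G$ be the model in which $X$ is standard Gaussian, $\pi=1/2$, $|Y|\le1$, and $D=Q(\beta'X)$ for an arbitrary nondecreasing $Q$ and unit vector $\beta$. It satisfies Conditions 1--4. The law of $(X,A)$ is known in $\mathcal G$, so lower bounds for it hold for every $N$. Define
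\[
\nu=\frac{\log p}{\log(ep/n)},\qquad \nu_*=\min\{\nu,\sqrt{\log p}\}.
\]

\begin{theorem}\label{gauss}
There are absolute constants $c,C,p_0>0$ such that, for $p\ge p_0$ and $1\le n\le p$,
\begin{align*}
\text{(a)}\quad& c\nu^{-1/2}\le\inf_{\widehat W}\sup_{\mathcal G}E|\widehat W(0)-W(0)|
\le\inf_{\widehat W}\sup_{\mathcal G}E\sup_{|\lambda|\le2}|\widehat W(\lambda)-W(\lambda)|\le C\nu^{-1/2},\\
\text{(b)}\quad& ce^{-C\nu_*}\le\inf_{\widehat\cC}\sup_{\mathcal G}E|\widehat\cC-\cC^*|\le Ce^{-c\nu_*}.
\end{align*}
\end{theorem}

For a fixed small accuracy $\varepsilon$ and $p\to\infty$, the optimal gain thus requires $p^{1-\Theta(\varepsilon^2)}$ labels in $\mathcal G$. The maximal concordance requires only $p^{1-\Theta(1/\log(1/\varepsilon))}$. The reason is that concordance averages over treatment thresholds, which replaces a discontinuous weight by an analytic one.

The next theorem shows that the unlabeled sample and the monotonicity are both needed, and that evaluation is easier than learning.

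\begin{theorem}\label{imposs}
(a) Modify $\mathcal G$ by allowing an unknown nonsingular covariance matrix. If $n+N<p$, the minimax mean absolute errors for $W(0)$ and $\cC^*$ are at least $1/4$.

(b) There is a submodel of $\mathcal G$, indexed by $\beta$, in which $W(0)=\cC^*=1/2$ and $ED(X)=0$, but every estimated regime $\widehat d$ satisfies
\[
E\{D(X)\widehat d(X)\}\le C(n/p)^{1/4}
\]
on average over uniform $\beta$. Here $C$ is absolute. The same bound holds for the expected concordance of every estimated score.

(c) Modify $\mathcal G$ by dropping the monotonicity of $Q$. For $n\le p$ and every $N$, the minimax mean absolute error for $W(0)$ is at least $1/6$.
\end{theorem}

\begin{corollary}\label{threshold}
Let $p\to\infty$ and $N\ge C_Kp$. Over the model given by Conditions 1--4, each of $W(0)$, $\cC^*$ and $F_D$ has a uniformly consistent estimator if and only if
\[
\liminf\frac{\log n}{\log p}\ge1 .
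\]
For centered Gaussian covariates with unknown covariance, suppose that this limit condition holds and $n=o(p)$. Then uniform consistency is possible if $\liminf N/p>1$ and impossible if $\liminf N/p<1$.
\end{corollary}

For example, $n=p/\log p$ labels and $N=C_Kp$ unlabeled records identify the whole distribution of the contrast in the limit. With these labels alone, consistent evaluation is impossible. With these labels and unlimited unlabeled data, the gain of every learned regime can still tend to zero.

\section{Discussion}\label{s6}

In monotone index models, the benefit of individualized treatment can be measured before a useful regime can be found. Unlabeled records make this possible in two ways. Order $p$ of them remove the unknown linear geometry of the covariates. When the link is known, further records can replace labels at all interior vertices of the trees.

The results describe statistical limits and are not yet a practical procedure. For general designs we give no explicit bound on $\delta$, $k$ or $B$, and the trees in the proof can be very large. Theorem~\ref{gauss} shows that slow convergence is unavoidable even for Gaussian designs. We do not know whether the Gaussian rates extend to the whole class.

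Condition 2 excludes very rare binary codes and heavy-tailed covariates. The proof uses it to approximate a link by polynomials, and it is open whether the threshold in Corollary~\ref{threshold} survives without it. It is also open how many unlabeled records are necessary to attain the $\sqrt p$ threshold for a known link.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Standardization and variance of the tree statistics}

We use two results on random matrices.
\begin{itemize}
\item If $\|u'X\|_4\le H\|u'X\|_2$ for all $u$, then $\widehat\Sigma\succeq\Sigma/2$ with probability at least $1-\eta$ whenever $N\ge CH^4\{p+\log(2/\eta)\}$, with $C$ absolute (Oliveira, 2016).
\item The singular values of an $m\times p$ standard Gaussian matrix lie between $|\sqrt m-\sqrt p|-t$ and $\sqrt m+\sqrt p+t$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).
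\end{itemize}

Each assertion of Theorems~\ref{main} and~\ref{known}(a) involves at most two index vectors. For each, Chebyshev's inequality gives $\beta'\widehat\Sigma\beta\le4$ except with probability $C/N$. Since $\beta'X=(\widehat\Sigma^{1/2}\beta)'\tilde X$, the first result shows that for $N\ge C_Kp$, except with probability $C/N$,
\begin{equation}\label{std}
\|u'\tilde X\|_r\le K_1r\|u\|\quad(r\ge1),\qquad\text{and each index is }b'\tilde X\text{ with }\|b\|\le2 .
\end{equation}
Here $K_1=\sqrt2K$. For centered Gaussian covariates and $N/p$ at least a constant greater than one, the second result gives \eqref{std} with another constant $K_1\ge1$.

Until the end of Section~\ref{proofs}, we condition on a value of $\widehat\Sigma$ satisfying \eqref{std} and write $X$ for $\tilde X$. Constants never depend on the dimension or on the particular law.

\begin{lemma}\label{var}
Suppose that all blocks are nonempty. There is a constant $C$, depending only on $|T|$, $K_1$ and $\kappa$, such that:

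(a) with labeled blocks, $\operatorname{Var}\hE(\omega_of_T)\le Cn^{-1}(1+p/n)^{|T|-1}$;

(b) with the trees and blocks of \eqref{estknown} and $n\ge\sqrt p$, $\operatorname{Var}\hE f_T\le C(\sqrt p/n+p^{|T|}/N)$.
\end{lemma}

\begin{proof}
For a set $B$ of vertices, let $G_B=E(G_T\mid Z_v,v\in B)$. Two terms of the average that share exactly the records at $B$ have covariance $\operatorname{Var}G_B$. If $n_v$ is the size of the block at $v$, the variance is therefore at most
\begin{equation}\label{hoeff}
\sum_{B\ne\varnothing}EG_B^2\prod_{v\in B}n_v^{-1}.
\end{equation}

Fix $B$ and a root. Working from the leaves, define for each other vertex
\[
\xi_v=\omega_v(Z_v)X_v\prod_{u\text{ child of }v}X_v'\xi_u\qquad\text{if }v\in B .
\]
If $v\notin B$, let $\xi_v$ be the integral of this expression over $Z_v$. Then $\xi_v$ depends only on the records at the vertices of $B$ in the subtree of $v$. Let $s_v$ be the number of those vertices. The vectors of different children are independent of each other and of $Z_v$.

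(a) Choose a root $o$ in $B$. By Fubini's theorem, $G_B=\omega_o(Z_o)\prod_uX_o'\xi_u$, with the product over the children of $o$. For fixed vectors $x_1,\dots,x_j$, H\"older's inequality and \eqref{std} give
\[
E\prod_i(X'x_i)^2+\Big\|E\Big(\omega X\prod_iX'x_i\Big)\Big\|^2+\frac1pE\Big\{\|X\|^2\prod_i(X'x_i)^2\Big\}\le C\prod_i\|x_i\|^2 .
\]
For the second term, test against a unit vector; for the third, sum over coordinates. Induction gives $E\|\xi_v\|^2\le Cp^{s_v}$, and hence
\begin{equation}\label{proj}
EG_B^2\le Cp^{|B|-1}.
\end{equation}
Substitution into \eqref{hoeff} proves (a).

(b) By \eqref{proj}, the sets $B$ that contain an unlabeled vertex contribute at most $Cp^{|T|}/N$. Every other $B$ consists of leaves. For such a set keep the original root, and put $M_v=E(\xi_v\xi_v')$. Let $Z^\dagger$ be an independent copy of $Z$. Conditioning on $X^\dagger$ and then using Minkowski's inequality gives, for every matrix $M$ and $r\ge2$,
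\begin{equation}\label{bil}
\|X'MX^\dagger\|_r\le(K_1r)^2\|M\|_F ,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

A leaf in $B$ has $M_v=E(V^2XX')$, so $\|M_v\|_F\le C\sqrt p$. For $v\notin B$, H\"older's inequality and \eqref{bil} yield
\[
\|M_v\|_F=\sup_{\|M\|_F=1}E\Big\{\omega_v(Z)\omega_v(Z^\dagger)(X'MX^\dagger)\prod_uX'M_uX^\dagger\Big\}\le C\prod_u\|M_u\|_F .
\]
Thus $\|M_v\|_F\le Cp^{s_v/2}$. At the root, $EG_B^2=E\prod_uX'M_uX^\dagger\le Cp^{|B|/2}$. These sets contribute at most $C\sqrt p/n$ to \eqref{hoeff}.
\end{proof}

\section{Approximation by tree features}

Consider a family of pairs $(P,h)$, where $P$ is a law in any dimension satisfying Condition 1 and \eqref{std}, and $h$ is a function of $X$. Call the family \emph{reachable} if, for every $r<\infty$ and $\zeta>0$, there is a single $k$ such that every pair admits $\theta\in\Theta_k$ with $\|h-f_\theta\|_r\le\zeta$. For brevity we say that $h$ is reachable, with the family understood.

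\begin{lemma}\label{closure}
(a) Reachability is preserved by sums, products, multiplication by uniformly bounded scalars, and the operators $\cP_\omega$.

(b) Suppose that $h$ is reachable and $\|h\|_r\le K_2r$ for all $r\ge1$, with a uniform constant $K_2$. If $\psi$ ranges over a uniformly bounded and uniformly Lipschitz family, then $\psi(h)$ is reachable.
\end{lemma}

\begin{proof}
By \eqref{std}, $\|\cP_\omega f\|_r\le C_r\|f\|_2$. Also $\|fg\|_r\le\|f\|_{2r}\|g\|_{2r}$. Induction shows that every moment of a fixed tree feature is uniformly bounded, and so is every moment of a reachable family. Applying the same two inequalities to approximation errors proves (a).

For (b), fix $r$ and set $t=1/(2erK_2)$. Expanding the exponential gives $Ee^{tr|h|}\le2$. Hence every polynomial $u$ satisfies
\[
\|\psi(h)-u(h)\|_r\le2\sup_s|\psi(s)-u(s)|e^{-t|s|}.
\]
Polynomials are dense, in this weighted norm, among continuous functions that are $o(e^{t|s|})$. Indeed, suppose that a finite signed measure $m$ annihilates every $s^je^{-t|s|}$. The Fourier transform of $e^{-t|s|}m(ds)$ is analytic in a strip, and all its derivatives vanish at zero. Thus $m=0$, and the Hahn--Banach theorem gives density.

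By the Arzel\`a--Ascoli theorem, the family of functions $\psi$ is totally bounded in the weighted norm. Finitely many polynomials therefore approximate all its members to a given accuracy. Part (a) applies to each of them.
\end{proof}

The next lemma recovers a monotone index function from a weighted linear projection of it.

\begin{lemma}\label{index}
Let $h=Q(\beta'X)$ be a monotone index function with $\|\beta\|\le2$. Let $\omega\in\{1,I_0,I_1\}$ be one of the marks in use. If $\cP_\omega h$ is reachable, then $h$ is reachable.
\end{lemma}

\begin{proof}
Write $S=\beta'X$ and $w=E(\omega\mid X)\in[\kappa,1]$. Fix $0<\sigma\le\tau$ and an integer $M$. The smoothed link $R(s)=(2\sigma)^{-1}\int_{s-\sigma}^{s+\sigma}Q$ is nondecreasing, bounded by $2$ and $2/\sigma$-Lipschitz. By \eqref{mod},
\begin{equation}\label{smooth}
\|R(S)-h\|_2\le2\sqrt{L\sigma},\qquad E\{R(S+\tau)-R(S-\tau)\}\le2L\tau .
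\end{equation}

Start from $b_0=0$ and, for $0\le t<M$, put
\[
S_t=b_t'X,\qquad v_t=E[w\{h-R(S_t)\}X],\qquad b_{t+1}=b_t+M^{-1/2}v_t .
\]
Then $\|v_t\|\le4K_1$ and $\|b_t\|\le4K_1\sqrt M$. In terms of the operators,
\begin{equation}\label{iter}
S_{t+1}=S_t+M^{-1/2}\{\cP_\omega h-\cP_\omega R(S_t)\}.
\end{equation}
For fixed $M$ and $\sigma$, Lemma~\ref{closure} and induction show that $\bar h=M^{-1}\sum_{t<M}R(S_t)$ is reachable.

Expanding $\|b_{t+1}-\beta\|^2$ and summing over $t$ gives
\begin{equation}\label{regret}
\sum_{t<M}v_t'(\beta-b_t)\le\frac{\sqrt M}2\|\beta\|^2+\frac1{2\sqrt M}\sum_{t<M}\|v_t\|^2\le10K_1^2\sqrt M .
\end{equation}
On the other hand, monotonicity implies
\[
\{R(S)-R(S_t)\}(S-S_t)\ge\tau\big[|R(S)-R(S_t)|-\{R(S+\tau)-R(S-\tau)\}\big]_+ ,
\]
because the right side vanishes when $|S-S_t|\le\tau$. Since $\|S-S_t\|_2\le12K_1^2\sqrt M$, this inequality and \eqref{smooth} give
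\[
v_t'(\beta-b_t)\ge\kappa\tau\{\|R(S)-R(S_t)\|_1-2L\tau\}-24K_1^2\sqrt{L\sigma M}.
\]
Combining this with \eqref{regret}, we obtain
\[
\|\bar h-h\|_1\le2\sqrt{L\sigma}+2L\tau+\frac{K_1^2}{\kappa\tau}\Big(\frac{10}{\sqrt M}+24\sqrt{L\sigma M}\Big).
\]
Choose $\tau$ small, then $M$ large, then $\sigma$ small. The right side becomes arbitrarily small, uniformly over the family. Both functions are bounded by $2$, so the same is true in every $L^r$.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{known}(a)}\label{proofs}

We first show that it suffices to estimate the curve $W$. Let $\eta=\sup_{|\lambda|\le2}|\widehat W-W|$. The curves generated by $\widehat F$ and $F_D$ differ by at most $2\eta$ on $[-2,\infty)$. The curve of a law $F$ is convex with right derivative $F(\lambda)-1$. Comparing difference quotients gives $F_D(\lambda)\le\widehat F(\lambda+t)+4\eta/t$ for $t>0$, and the same with the two laws exchanged. Integration over $[-2,2]$ yields $\int|\widehat F-F_D|\le2t+32\eta/t$. The quantile coupling gives $|\widehat\cC-\cC^*|\le\int|\widehat F-F_D|$. Optimizing over $t$,
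\begin{equation}\label{reduce}
\Err\le\eta+32\sqrt\eta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the relevant functions are reachable.} We apply Lemmas~\ref{closure} and~\ref{index} in each case.
\begin{itemize}
\item If $\pi$ is known, then $\cP_1D=\cP_V1$. Under Condition 3, $D$ is reachable.
\item If $\pi$ is a monotone index function, then $\cP_1\pi=\cP_{I_1}1$. Hence $\pi$, $1/\pi_0$ and $1/\pi_1$ are reachable. So is $\cP_1D=\cP_{I_1Y}(1/\pi_1)-\cP_{I_0Y}(1/\pi_0)$. Under Condition 3, $D$ is reachable.
\item If $\mu_a$ is a monotone index function, then $\cP_{I_a}\mu_a=\cP_{I_aY}1$, so $\mu_a$ is reachable. When this holds for $a=0$, the function $\cP_{I_1}D=\cP_{I_1Y}1-\cP_{I_1}\mu_0$ is reachable. Under Condition 3, so are $D$ and $\mu_1$.
\end{itemize}
Thus, in parts (b) and (c), either both inverse propensities or both outcome means are reachable. Whenever $D$ is reachable, so is the family
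\[
g_\lambda=\max[-1,\min\{1,q(D-\lambda)\}],\qquad|\lambda|\le2 .
\]

\emph{Step 2: the choice of constants.} Fix a large even $q$. Choose $k$ so that each of these reachable functions is within $1/q$ in $L^q$ of some $f_\theta$ with $\theta\in\Theta_k$. Put $\delta=1/(2qk)$. By Lemma~\ref{var}(a), each statistic for a tree with at most $qk$ vertices has variance $O(p^{-1/2})$ when $n\ge p^{1-\delta}$. These statistics are unbiased and finite in number.

For large $p_0$, with probability at least $1-\varepsilon$, \eqref{std} holds and all their errors are at most $k^{-q}q^{-2}$. On this event,
\begin{equation}\label{unif}
|(\hE-E)(\omega f_{\theta_1}\cdots f_{\theta_j})|\le q^{-2}
\end{equation}
for all marks, all $j\le q$ and all $\theta_i\in\Theta_k$, including data-dependent ones. In the remaining steps, $C$ depends only on $\kappa$.

\emph{Step 3: the bias.} Let $b=E(\Gamma\mid X)-D$. It is zero in part (a). In parts (b) and (c), \eqref{unif} shows that every feasible function in Section~\ref{s4} has $L^4$ norm at most $4/\kappa$. The approximant of a reachable $\mu_a$ or $1/\pi_a$ has $L^4$ norm at most $2/\kappa$, so it is feasible.

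Up to additive constants, the two population criteria are $E\{\pi_a(f-\mu_a)^2\}$ and $E\{\pi_a(f-1/\pi_a)^2\}$. Comparison with the approximant shows that, for each $a$,
\[
\kappa\min\{\|\widehat m_a-\mu_a\|_2^2,\ \|\widehat r_a-1/\pi_a\|_2^2\}\le7q^{-2}.
\]
Moreover, $E(\Gamma_a\mid X)-\mu_a=\pi_a(\widehat r_a-1/\pi_a)(\mu_a-\widehat m_a)$. H\"older's inequality with the $L^2$ and $L^4$ norms gives $\|b\|_{4/3}\le C/q$. Together with \eqref{unif}, this proves (c) for large $q$.

\emph{Step 4: the optimal gain.} Let $q^*=q/(q-1)\le4/3$. For every $f\in L^q$, Young's inequality gives
\[
E\{(D+b-\lambda)f-f^q/q\}\le(\|D-\lambda\|_{q^*}+\|b\|_{4/3})^{q^*}\le E|D-\lambda|+C/q ,
\]
where we used $|D-\lambda|\le4$. Since $2W(\lambda)=E(D-\lambda)+E|D-\lambda|$, inequality \eqref{unif} implies $\widehat W\le W+C/q$. For known $\pi$, this has not used Condition 3.

Conversely, take $f_\theta$ with $\|f_\theta-g_\lambda\|_q\le1/q$. Then $Ef_\theta^q\le(1+1/q)^q\le e$ and $|E\{b(1+f_\theta)\}|\le C/q$. Also $(D-\lambda)g_\lambda\ge|D-\lambda|-1/q$. Evaluating \eqref{est} at this $\theta$ gives $\widehat W\ge W-C/q$. By \eqref{reduce}, a sufficiently large $q$ proves (a) and (b).
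\end{proof}

\begin{proof}[Proof of Theorem \ref{known}(a)]
Apply Lemma~\ref{index} with $h=D$, $\omega=1$ and $\cP_1D=\cP_V1$. Then apply Lemma~\ref{closure}(b) with $\psi(s)=\min\{4,(s-\lambda)_+\}$. For every $\zeta>0$, this gives $k$ and $\theta(\lambda)\in\Theta_k$ such that $\|f_{\theta(\lambda)}-(D-\lambda)_+\|_1\le\zeta$ for all $|\lambda|\le2$.

The construction replaces $R$ and $\psi$ by polynomials and expands \eqref{iter}. Those polynomials depend only on $Q$, $\lambda$, $\zeta$ and the fixed constants. Hence $\theta(\lambda)$ is known. Its trees are generated from $1$ and $\cP_V1$ by products and $\cP_1$, so the mark $V$ occurs only at leaves. Lemma~\ref{var}(b) gives
\[
E\sup_{|\lambda|\le2}|(\hE-E)f_{\theta(\lambda)}|\le C_k(\sqrt p/n+p^k/N)^{1/2}.
\]
Choose $\zeta$ small and then $B$ large. Markov's inequality and \eqref{reduce} complete the proof.
\end{proof}

\section{Proof of the upper bounds in Theorem \ref{gauss}}

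From now on all constants are absolute. Let $S$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and let $H_j$ be the orthonormal Hermite polynomials. Write $\gamma_j(g)=E\{g(S)H_j(S)\}$, and let $g_{>J}$ be the part of $g$ of degree above $J$. Standard normal variables that are jointly normal with correlation $\rho$ satisfy
\begin{equation}\label{mehler}
E\{g(S)u(S^\dagger)\}=\sum_j\rho^j\gamma_j(g)\gamma_j(u).
\end{equation}

\begin{lemma}\label{tail}
If $Q:\mathbb R\to[-2,2]$ is nondecreasing, then $\|Q_{>J}\|_2\le C\gamma_1(Q)^{1/2}(J+1)^{-1/4}$ for every integer $J\ge0$.
\end{lemma}

\begin{proof}
We use the noise sensitivity argument of Klivans, O'Donnell and Servedio (2008). Let $u^s=I(\cdot>s)$ and $\rho=1-1/(J+1)$. The derivative of a bivariate normal distribution function in its correlation is its density. With \eqref{mehler}, this gives
\[
(1-e^{-1})\|u^s_{>J}\|_2^2\le P(S>s\ge S^\dagger)=\int_\rho^1\frac{e^{-s^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le\frac{C\varphi(s)}{\sqrt{J+1}} .
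\]
Now $Q=Q(-\infty)+\int u^s\,dQ(s)$ almost everywhere, with $\int dQ\le4$ and $\int\varphi\,dQ=\gamma_1(Q)$. Apply the Minkowski and Cauchy--Schwarz inequalities.
\end{proof}

If $n<p^{0.9}$, then $\nu\le10$ and the upper bounds are trivial. Assume $n\ge p^{0.9}$, and split the labeled sample into two parts of size $m=\lfloor n/2\rfloor$. Here $V=2(2A-1)Y$. Let $\widehat v$ be the mean of $VX$ in the first part, and let $u$ be a unit vector with $\widehat v=\|\widehat v\|u$. From the second part, compute
\[
\widehat t_j=\|\widehat v\|^j\,\frac1m\sum_iV_iH_j(u'X_i),\qquad0\le j\le\log p .
\]
The target of $\widehat t_j$ is $t_j(Q)=\gamma_1(Q)^j\gamma_j(Q)$.

By \eqref{mehler}, its conditional mean is $(\widehat v'\beta)^j\gamma_j(Q)$, and its conditional variance is at most $4\|\widehat v\|^{2j}/m$. The variable $\widehat v'\beta$ has mean $\gamma_1(Q)$ and variance at most $4/m$. The Gaussian singular value bound gives $\|\widehat v\|\le6\sqrt{p/m}$ except with probability $2e^{-p/2}$. Since $|\gamma_j(Q)|\le2$, Chebyshev's inequality shows that, except with probability $Cp^{-1/3}$,
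\begin{equation}\label{match}
|\widehat t_j-t_j(Q)|\le(Cp/n)^jp^{-1/4}\qquad(0\le j\le\log p).
\end{equation}

From a countable $L^2$-dense family of nondecreasing links into $[-2,2]$, choose $\widehat Q$ satisfying \eqref{match} with twice the tolerance. Take $\widehat Q=0$ if there is none. We report the gain curve and the concordance of $\widehat Q(S)$.

Suppose that \eqref{match} holds. Put $\Delta=Q-\widehat Q$ and $\alpha=\max\{\gamma_1(Q),\gamma_1(\widehat Q)\}\le2$. The case $j=1$ gives $|\gamma_1(\Delta)|\le C(p/n)^{1/2}p^{-1/8}$. Therefore
\[
\alpha^j|\gamma_j(\Delta)|\le|t_j(Q)-t_j(\widehat Q)|+2|\gamma_1(Q)^j-\gamma_1(\widehat Q)^j|\le3(C_1p/n)^jp^{-1/8}
\]
for a constant $C_1\ge2e$. Set
\[
J=\Big\lfloor\frac{\log p}{16\log\{C_1p/(n\alpha)\}}\Big\rfloor ,
\]
with $J=0$ if $\alpha=0$. Then $|\gamma_j(\Delta)|\le3p^{-1/16}$ for $j\le J$. By Lemma~\ref{tail}, every $g$ with $|g|\le1$ satisfies
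\begin{equation}\label{stab}
|E(\Delta g)|\le Cp^{-1/16}\sqrt{\log p}+C\sqrt\alpha\,(J+1)^{-1/4}\|g_{>J}\|_2 .
\end{equation}
The first term and the failure probability are both bounded by each of the claimed rates.

For the gain, $W(\lambda)=\sup_sE[\{Q(S)-\lambda\}I(S>s)]$, and likewise for $\widehat Q$. With $g=I(\cdot>s)$, the second term of \eqref{stab} is at most $C\{\alpha/(J+1)\}^{1/2}$. Since $\alpha\log(C_1/\alpha)$ is bounded, $\alpha/(J+1)\le C/\nu$. This proves the upper bound in (a).

For concordance, $\cC^*=E[Q(S)\{2\Phi(S)-1\}]$. By \eqref{mehler}, $\gamma_j(2\Phi-1)=2^{-j/2}\gamma_j(\sgn)$. The second term of \eqref{stab} is therefore at most $C\sqrt\alpha\,2^{-(J+1)/2}$. Either $\alpha\le e^{-\sqrt{\log p}}$, or $J+1\ge c\nu_*$. Both cases give the upper bound in (b).\qed

\section{Proofs of the lower bounds}

We use $\pi=1/2$ and $Y=(2A-1)U$, where $U\in\{-1,1\}$, $E(U\mid X)=D(X)/2$, and $A$ is independent of $(X,U)$. We also use two standard facts.
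\begin{itemize}
\item Suppose that a target takes constant values, a distance $d$ apart, under two priors. If the resulting laws of the data are at total variation distance $\mathrm{TV}$, the minimax mean absolute error is at least $d(1-\mathrm{TV})/2$.
\item If $\rho$ is one coordinate of a uniform unit vector in $\mathbb R^p$, the even moments of $\sqrt p\rho$ are at most those of $S$. In particular, $P(|\rho|>t)\le2e^{-pt^2/2}$.
\end{itemize}

\begin{lemma}\label{overlap}
Let $\beta$ be uniform on the unit sphere. Observe at most $n$ records with standard Gaussian covariates, each generated with some specified link bounded by $\alpha\le1$. Let $X$ be a new covariate vector. Then, for every bounded $g$,
\[
E\big[E\{g(\beta'X)\mid X,\mathrm{data}\}^2\big]=\sum_j\gamma_j(g)^2E\rho^j ,
\]
where $\rho\in[-1,1]$ satisfies $E\rho^{2k}\le\{C_2(\alpha^2n+k)/p\}^k$ for all integers $k\ge1$.
\end{lemma}

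\begin{proof}
Draw $\beta^\dagger$ from the posterior and set $\rho=\beta'\beta^\dagger$. Given the data, $\beta$ and $\beta^\dagger$ are independent with the same law. The identity follows from \eqref{mehler}.

Compare with the experiment in which the $U_i$ are independent fair signs and $\beta^\dagger$ is drawn from the data by the same rule. There $\beta^\dagger$ is independent of $\beta$. The likelihood ratio is $\prod_i\{1+U_iQ_i(\beta'X_i)/2\}$, where $Q_i$ is the link of record $i$. Its second moment is at most $e^{n\alpha^2/4}$. The Cauchy--Schwarz inequality gives $P(p\rho^2>t)\le\sqrt2e^{n\alpha^2/8-t/4}$. Integrating this tail proves the moment bound.
\end{proof}

\begin{lemma}\label{links}
For every integer $k\ge2$ there are nondecreasing $G_0,G_1:\mathbb R\to[-1,1]$, both zero at the origin, such that $\Delta=G_1-G_0$ has $\gamma_j(\Delta)=0$ for $j<2k$ and
\[
E\{\Delta(S)I(S>0)\}\ge ck^{-1/2},\qquad E[\Delta(S)\{2\Phi(S)-1\}]\ge ck^{-1/2}3^{-3k}.
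\]
\end{lemma}

\begin{proof}
Let $\psi_m(s)=c_0H_m(\sqrt2s)e^{-s^2/2}$ be the Hermite functions, orthonormal for Lebesgue measure. Writing a dot for a derivative,
\[
\dot\psi_m=\sqrt{\tfrac m2}\,\psi_{m-1}-\sqrt{\tfrac{m+1}2}\,\psi_{m+1},\qquad
s\psi_m=\sqrt{\tfrac m2}\,\psi_{m-1}+\sqrt{\tfrac{m+1}2}\,\psi_{m+1}.
\]
A change of variables gives
\begin{equation}\label{cov}
E\{\psi_m(S)u(S)\}=2^{-1/2}c_0E\{H_m(S)u(S/\sqrt2)\}.
\end{equation}
Define $w_j=(1-|j-2k|/k)_+$ and $g=\sum_j(-1)^jw_j\psi_{2j+1}$. This function is odd. By \eqref{cov}, $\gamma_j(g)=0$ for $j<2k$.

We have $\dot g=\sum_j(-1)^ju_j\psi_{2j}$, where $u_j=w_j\sqrt{j+1/2}+w_{j-1}\sqrt j$. Only $O(k)$ coefficients are nonzero, with $|u_j|\le C\sqrt k$ and $|u_{j+1}-u_j|\le C/\sqrt k$. The coefficient of $\psi_{2j+1}$ in $s\dot g$ is $(-1)^j(u_j\sqrt{j+1/2}-u_{j+1}\sqrt{j+1})$, which is bounded. Thus $\int\dot g^2\le Ck^2$ and $\int s^2\dot g^2\le Ck$. Consequently
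\[
\int|\dot g|\le\Big\{\int(1+ks^2)\dot g^2\,ds\int\frac{ds}{1+ks^2}\Big\}^{1/2}\le Ck^{3/4}.
\]

For $j\ge1$, integration by parts gives
\[
(-1)^j\gamma_{2j+1}(\sgn)=\frac{2\varphi(0)}{2^j\sqrt{2j+1}}\binom{2j}j^{1/2}\ge cj^{-3/4}.
\]
By \eqref{mehler}, the $m$th Hermite coefficient of $2\Phi(\cdot/\sqrt2)-1$ is $3^{-m/2}\gamma_m(\sgn)$. Since $\sum_jw_j=k$, identity \eqref{cov} yields
\[
E\{g(S)I(S>0)\}\ge ck^{1/4},\qquad E[g(S)\{2\Phi(S)-1\}]\ge ck^{1/4}3^{-3k}.
\]
Finally take $G_1(s)=\int_0^s(\dot g)_+/\int|\dot g|$ and $G_0(s)=\int_0^s(\dot g)_-/\int|\dot g|$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{gauss}]
Use the links $\alpha G_0$ and $\alpha G_1$, with $\beta$ uniform. For both, $W(0)=E\{Q(S)I(S>0)\}$. By Lemma~\ref{links}, their gains differ by at least $c\alpha k^{-1/2}$ and their maximal concordances by at least $c\alpha k^{-1/2}3^{-3k}$.

Change the link of one record at a time. When record $i$ is changed, the joint law of everything except $U_i$ is unaffected. The conditional probability of $U_i=1$ changes by
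\[
\tfrac\alpha4E\{\Delta(\beta'X_i)\mid X_i,\text{other records}\}.
\]
Lemma~\ref{overlap} and the triangle inequality give
\[
\mathrm{TV}\le n\{C_2(\alpha^2n+k)/p\}^{k/2}.
\]

Fix $\alpha_0\in(0,1]$ with $2C_2\alpha_0^2\le1/e$. Take $\alpha=\alpha_0$ and $k=8+\lceil4\nu\rceil$. For large $p$, the expression in braces is at most $\max\{n/(ep),p^{-1/2}\}$, so $\mathrm{TV}\le1/p$. Since $k\le C\nu$, we obtain the lower bounds $c\nu^{-1/2}$ for the gain and $ce^{-C\nu}$ for concordance.

Next take $\alpha^2=\alpha_0^2e^{-\sqrt{\log p}}$ and $k=8+\lceil4\sqrt{\log p}\rceil$. The expression in braces is at most $\max\{e^{-\sqrt{\log p}},p^{-1/2}\}$, and again $\mathrm{TV}\le1/p$. This gives the lower bound $ce^{-C\sqrt{\log p}}$ for concordance. The larger of the two bounds proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{imposs}]
(a) Let $\beta$ be uniform and $X=\sigma S\beta+X_\perp$, where $X_\perp$ is standard Gaussian on the orthogonal complement of $\beta$. Compare $D=0$ with $D=\sgn(S)$. Both targets equal $0$ in the first model and $1/2$ in the second. In both models, the $U_i$ are marginally independent fair signs.

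Let $\mathbb X$ be the matrix of all $n+N$ covariate rows, and let $\mathbf S$ be the vector of their indices. Given $\mathbf S$ and all treatments and outcomes, the law of $\mathbb X$ is invariant under right multiplication by orthogonal matrices. It is therefore the law of $(\mathbb X\mathbb X')^{1/2}\mathbb O$, where $\mathbb O$ is an independent uniform matrix with orthonormal rows. Moreover,
\[
\mathbb X\mathbb X'=\mathbb G+\sigma^2\mathbf S\mathbf S',
\]
where $\mathbb G$ is an independent Wishart matrix with $p-1\ge n+N$ degrees of freedom. This matrix has a density, and translation is continuous in $L^1$. As $\sigma\downarrow0$, both laws of the data therefore converge in total variation to the same limit. The two-point bound gives $1/4$.

(b) Take $D=\sgn(\beta'X)$. For every data-dependent function $u$ with $|u|\le1$, Lemma~\ref{overlap} gives
\[
E\{D(X)u(X)\}\le(E|\rho|)^{1/2}\le C(n/p)^{1/4}.
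\]
For a regime take $u=\widehat d$. For a score $s$ take $u(x)=P\{s(X)<s(x)\}-P\{s(X)>s(x)\}$, which makes the left side its expected concordance.

(c) Compare $D=0$ with $D=g(\beta'X)$ for uniform $\beta$. By \eqref{mehler},
\begin{equation}\label{chi}
1+\chi^2=E\Big\{1+\tfrac14\sum_j\gamma_j(g)^2\rho^j\Big\}^n,
\end{equation}
where $\rho$ is now the inner product of two independent uniform unit vectors. Take $g(s)=\sgn(|s|-s_0)$, with $s_0$ the median of $|S|$. Then $\gamma_0(g)=\gamma_1(g)=0$, so \eqref{chi} is at most $Ee^{p\rho^2/4}\le\sqrt2$. Hence $\mathrm{TV}\le\sqrt{\chi^2}/2<1/3$. The two gains are $0$ and $1/2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}(b)]
Use \eqref{chi} with $g(s)=\tanh(\sigma s)$ and $\sigma^2=\min(1,\sqrt p/n)$. Since $\gamma_0(g)=0$ and $\|g\|_2\le\sigma$,
\[
1+\chi^2\le Ee^{\sqrt p|\rho|/4}\le e^{1/8}Ee^{p\rho^2/8}\le\sqrt2 .
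\]
Both targets are at least $c\sigma$ under this alternative, and both are zero when $\beta=0$. The two-point bound applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
For sufficiency, apply Theorem~\ref{main}(b) with $\varepsilon$ tending to zero sufficiently slowly. For necessity, suppose that $n\le p^{1-\delta}$ along a subsequence. Then $\nu\le1/\delta$, and Theorem~\ref{gauss} bounds the errors for $W(0)$ and $\cC^*$ away from zero. Both are bounded Lipschitz functionals of $F_D$, so $F_D$ cannot be estimated consistently either. The assertions about $N/p$ follow from the Gaussian clause of Theorem~\ref{main} and from Theorem~\ref{imposs}(a).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. \emph{Ann. Appl. Probab.} 25.

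Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. \emph{Econometrica} 90.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.

Fan, C., Lu, W., Song, R. and Zhou, Y. (2017). Concordance-assisted learning for estimating optimal individualized treatment regimes. \emph{J. R. Stat. Soc. B} 79.

Kakade, S., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.

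Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. \emph{FOCS}.

Kong, W., Brunskill, E. and Valiant, G. (2020). Sublinear optimal policy value estimation in contextual bandits. \emph{AISTATS}.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.

Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V. and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166.

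Peng, M., Zhou, Y. and Lu, W. (2026). Semi-supervised concordance learning for optimal individual treatment regimes. arXiv:2608.13945.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}.

Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

Zhang, B., Tsiatis, A. A., Laber, E. B. and Davidian, M. (2012). A robust method for estimating optimal treatment regimes. \emph{Biometrics} 68.
\endgroup

\end{document}
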